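# A short proof of the convergence of cusum processes for the functional form of Linear Mixed effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blagus and Peterlin (2019) check the functional form of a linear mixed effects model (LMM) with a cumulative sum of transformed residuals, ordered by the individual predicted values. Their main result gives the Gaussian limit of this process and asserts the same limit for three resampled versions. The difficulty is that the ordering is computed from the errors that are being summed. We show that these errors differ from errors independent of the ordering by a vector whose length stays bounded in probability. The Cauchy–Schwarz inequality controls that vector, and what remains is the textbook proof of Donsker's theorem. No smoothing, entropy bound or equicontinuity in the regression parameter is needed. The same argument gives the almost sure conditional limit of all three resampled versions. With one multiplier per cluster, this is the asserted limit. With coordinatewise multipliers after Cholesky whitening, an example shows that the assertion is false. It becomes true when a spectral factor replaces the Cholesky factor.

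## 1 Introduction

Consider the single-level LMM (Laird and Ware, 1982)

$$y_i=X_i\beta+Z_ib_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

with fixed design matrices $X_i$ and $Z_i$ of sizes $n_i\times p$ and $n_i\times k$. The vectors $b_i\sim N(0,D)$ and $\epsilon_i\sim N(0,\sigma^2I)$ are all independent, $D$ is positive definite, $\sigma>0$, and $N=\sum_in_i$. To test the hypothesis $H_0$ that (1) is correctly specified, Blagus and Peterlin (2019), henceforth BP, use the cumulative sum (cusum) process

$$\tilde W_N^O(t)=\frac1{\sqrt n}\sum_{i=1}^n\sum_{j=1}^{n_i}(S_i\hat J_ie_i)_j\,\mathbb 1(\hat y_{ij}\le t),\qquad t\in[-\infty,\infty].\tag{2}$$

Here $e_i=y_i-X_i\hat\beta$ are the *cluster* residuals and $\hat y_i=X_i\hat\beta+Z_i\hat b_i$ are the *individual* predicted values. The matrix $S_i$ is a weight, and $\hat J_i$ is a transformation defined in Section 2.

The main result of BP consists of their Theorems 5 and 6, in which $D$ and $\sigma^2$ are known. Theorem 5 says that (2) converges to a Gaussian process. Theorem 6 says that three null approximations have the same limit, conditionally on the data and with probability one. Their Theorems 3 and 4 are the analogues for a process that checks only the fixed effects.

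Cusum processes for the fixed effects of mixed models go back to Pan and Lin (2005), who also introduced one multiplier per cluster in this setting. BP justify (2) through a series of results on Moore–Penrose inverses, and prove convergence under assumptions made to secure stochastic equicontinuity. Peterlin, Kejžar and Blagus (2023) project the residuals off the random effects design and introduce a smooth weight in place of the indicator.

The closest work to ours is Peterlin (2026a,b). There the residuals are projected off both design matrices, which makes them exactly independent of the ordering, and the argument conditions on that ordering. This covers nested and crossed factors and estimated variances, but it concerns a different process. The extra projection removes the term due to $\hat\beta-\beta$, which contributes to the limit of (2). Theorem 6 of Peterlin (2026a) also takes convergence of the covariance at the fitted ordering as a hypothesis.

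We use the same conditioning but keep the process (2). We redraw the part of the error vector that determines the ordering, in the spirit of the random substitution of Durbin (1961). This changes the summed errors in at most $p$ directions. Given the ordering, we then have partial sums of independent variables, as in Bhattacharya (1974), plus a remainder of bounded length. The resampled processes have the same form, so one maximal inequality serves for all of them. The external tools are Doob's inequality, the strong law, Lyapunov's central limit theorem and the usual tightness criterion.

We prove Theorem 5 of BP, and their Theorem 6 for cluster multipliers. For the other two approximations Theorem 6 is false as stated. We find their actual limit, give a counterexample and give a repair. Their Theorems 3 and 4 are obtained as a by-product. BP place their regularity conditions and proofs in a separate supplement, which was not available to us. Their text describes the conditions as concerning norms, moments and equicontinuity, and we work under explicit conditions of these kinds.

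Sections 2 and 3 define the processes, Section 4 states the limit theorems and Section 5 gives the counterexample. After a short discussion, all proofs are given in the supplementary information at the end.

## 2 Notation, definitions and assumptions

As in BP's theorems, $D$ and $\sigma^2$ are known. The weights $S_i$ are non-random, for example $S_i=V_i^{-1/2}$. Put

$$V_i=Z_iDZ_i^\top+\sigma^2I,\qquad G_i=\sigma^2V_i^{-1},\qquad R_i=I-G_i,\qquad H=\sum_{i=1}^nX_i^\top V_i^{-1}X_i .$$

Let $P_i$ be the orthogonal projection onto $\operatorname{Im}Z_i$, and let $Q_i=I-P_i$. When the index $i$ is dropped, vectors and the $X_i$ are stacked, and the other matrices are arranged block diagonally. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. The letter $C$ denotes constants that do not depend on $n$, and bounds are meant for all large $n$.

Under $H_0$ the errors $\xi_i=y_i-X_i\beta$ are independent $N(0,V_i)$. The estimator of $\beta$ is $\hat\beta=H^{-1}X^\top V^{-1}y$. The predicted values and their counterparts at the true $\beta$ are

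$$\hat y=X\hat\beta+Re,\qquad \mu=X\beta+R\xi .$$

Let $\hat\chi(t)$ and $\chi(t)$ be the vectors with coordinates $\mathbb 1(\hat y_{ij}\le t)$ and $\mathbb 1(\mu_{ij}\le t)$.

With $^+$ denoting the Moore–Penrose inverse, define

$$J_i(\Sigma)=G_i-(G_i\Sigma R_i)(R_i\Sigma R_i)^+R_i,\qquad \hat J_i=J_i(V_i-X_iH^{-1}X_i^\top),\qquad \tilde J_i=J_i(V_i).$$

The two bracketed products are BP's $A_i,B_i$ in the case of $\hat J_i$, and their $\tilde A_i,\tilde B_i$ in the case of $\tilde J_i$. The covariance function in their Theorem 5 is

$$K_N(t,s)=\frac1nE\left[\chi(t)^\top S\tilde J\,(V-XH^{-1}X^\top)\,\tilde J^\top S^\top\chi(s)\right].\tag{3}$$

We assume the following.

- **(C1)** The numbers $n_i$, $\|X_i\|$, $\|Z_i\|$ and $\|S_i\|$ are bounded, and $\|H^{-1}\|\le C/n$.
- **(C2)** For every real $t$, $\displaystyle\lim_{h\downarrow0}\limsup_{n\to\infty}\frac1n\sum_{i,j}\Pr(|\mu_{ij}-t|\le h)=0$.
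- **(C3)** The limit $K(t,s)=\lim_nK_N(t,s)$ exists for all $t,s\in[-\infty,\infty]$.

Condition (C3) is part of BP's statement. Condition (C2) says that the predicted values do not pile up at a point. It follows from (C1) whenever the rows $Z_{ij}$ of the $Z_i$ are bounded away from zero, in particular in every model with a random intercept. Indeed, $\mu_{ij}$ is normal with variance at least $(Z_{ij}DZ_{ij}^\top)^2/\|V_i\|$.

## 3 Null approximations of the process

Factor $V_i=L_iL_i^\top$ with $L_i$ square. Let $\Pi_1,\Pi_2,\dots$ be random matrices, independent of each other and of the data, with

$$E\Pi_i=0,\qquad E\Pi_i\Pi_i^\top=I,\qquad E\|\Pi_i\|^4\le C .$$

This includes the signs, bounded wild bootstrap weights and normal deviates used by BP. Put $e_i^*=L_i\Pi_iL_i^{-1}e_i$ and

$$W_N^*(t)=n^{-1/2}\,\hat\chi(t)^\top S\hat J\,(I-XH^{-1}X^\top V^{-1})\,e^* .\tag{4}$$

All three approximations of BP are of this form. Their simulation process $\tilde W_N^{\tilde O,m}$ has $\Pi_i=M_iI$ with scalar $M_i$. Their process $\tilde W_N^{\hat O,m}$ has general $\Pi_i$ and the Cholesky factor $L_i$. Their bootstrap process $\tilde W_N^{O,m}$ refits the model to $X\hat\beta+e^*$ and keeps the original ordering, so with known variances it equals $\tilde W_N^{\hat O,m}$. We write $E^*$ for expectation given the data.

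It is convenient to standardize the errors. Define

$$u=V^{-1/2}\xi,\qquad T=V^{-1/2}XH^{-1}X^\top V^{-1/2},\qquad \hat u=V^{-1/2}e=(I-T)u .$$

Then $u$ is standard normal and $T$ is an orthogonal projection of rank $p$. The matrix $O_i=V_i^{-1/2}L_i$ is orthogonal, so $\Gamma_i=O_i\Pi_iO_i^\top$ satisfies the same three conditions as $\Pi_i$. Moreover, $V^{-1/2}e^*=\Gamma\hat u$. Finally, put

$$\hat a(t)=\sigma n^{-1/2}QS^\top\hat\chi(t),\qquad a(t)=\sigma n^{-1/2}QS^\top\chi(t),\qquad \bar a(t)=Ea(t).$$

The first lemma removes the Moore–Penrose inverses.

**Lemma 1.** *Under (C1), $\tilde J=Q$ and $\|\hat J-Q\|\le C/n$. Consequently $K_N(t,s)=E[a(t)^\top(I-T)a(s)]$, and*

$$\sup_t\big|\tilde W_N^O(t)-\hat a(t)^\top(I-T)u\big|\le \frac Cn|u|,\qquad \sup_t\big|W_N^*(t)-\hat a(t)^\top(I-T)\Gamma\hat u\big|\le\frac Cn|\Gamma\hat u| .$$

## 4 Convergence of the cusum processes under $H_0$

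Since $R=RP$ and $P$ commutes with $V$,

$$\mu=X\beta+RV^{1/2}Pu,\qquad \hat y-\mu=GX(\hat\beta-\beta)=GV^{1/2}Tu .\tag{5}$$

Thus the ordering depends on the data only through $(Pu,Tu)$. On the other hand, $\hat a(t)^\top v$ depends on a vector $v$ only through $Qv$. The next lemma separates the two.

**Lemma 2.** *On an extension of the probability space there is a standard normal vector $\eta\in\mathbb R^N$, independent of $(Pu,Tu)$, such that $E|Q(u-\eta)|^4\le4p(p+2)$.*

A remainder of bounded length does not affect tightness, however it depends on the other terms. For a partition $-\infty=t_0<\dots<t_q=\infty$, let

$$\omega(v)=\max_{l}\ \sup_{t_{l-1}\le t\le t_l}\big|(\hat a(t)-\hat a(t_{l-1}))^\top v\big| .$$

**Lemma 3.** *Assume (C1) and treat $\hat y$ as fixed. Suppose that each interval $(t_{l-1},t_l]$ contains at most $\varepsilon n$ of the $\hat y_{ij}$, where $\varepsilon\le1$. If $\zeta$ has independent centred blocks $\zeta_i\in\mathbb R^{n_i}$ and $r$ is any random vector, then*

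$$E\,\omega(\zeta+r)^4\le C\varepsilon\Big(\frac1n\sum_iE|\zeta_i|^4+E|r|^4\Big).$$

*The constant does not depend on $\hat y$, $\varepsilon$ or the partition.*

These lemmas lead to Theorem 5 of BP.

**Theorem 1.** *Assume $H_0$ and (C1)–(C3). Then $\tilde W_N^O$ converges in distribution in the Skorokhod space $D[-\infty,\infty]$ to a continuous centred Gaussian process $G_\infty$ with covariance function $K$.*

For the null approximations, define

$$g(t)=a(t)-T\bar a(t),\qquad K_N^*(t,s)=\sum_{i=1}^nE\big[(g_i(t)^\top\Gamma_iu_i)(g_i(s)^\top\Gamma_iu_i)\big].$$

**Theorem 2.** *Assume $H_0$ and (C1)–(C3).*

*(i) Suppose that $K_N^*\to K^*$ pointwise. Then, with probability one, the conditional law of $W_N^*$ given the data converges weakly on $D[-\infty,\infty]$ to that of a continuous centred Gaussian process with covariance function $K^*$.*

*(ii) If every $\Gamma_i$ commutes with $P_i$, then $K_N^*\to K$. Hence (i) applies, and the limit is $G_\infty$.*

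Part (ii) covers $\Pi_i=M_iI$, which is Theorem 6 of BP for $\tilde W_N^{\tilde O,m}$.

It also covers every diagonal $\Pi_i$, with or without refitting, if $L_i=O_i\Lambda_i^{1/2}$ comes from a spectral decomposition $V_i=O_i\Lambda_iO_i^\top$. An eigenvector of $V_i$ lies in $\operatorname{Im}Q_i$ if its eigenvalue is $\sigma^2$, and in $\operatorname{Im}P_i$ otherwise. Hence $O_i$ diagonalizes both $\Gamma_i$ and $P_i$.

The fixed effects process $W_N^F$, its covariance and its null approximations are obtained from (2), (3) and (4) by two changes. The matrices $\hat J$ and $\tilde J$ are replaced by $G$, and the ordering uses $\hat y=X\hat\beta$ and $\mu=X\beta$. The following result corresponds to Theorems 3 and 4 of BP.

**Theorem 3.** *Let the $\xi_i$ be independent and centred, with covariance matrices $V_i$ and bounded eighth moments. Assume (C1)–(C3) with the changes just described. Then $W_N^F$ converges in distribution in $D[-\infty,\infty]$ to a continuous centred Gaussian process with covariance function $K$. For all $L_i$ and $\Pi_i$ as in Section 3, its null approximation has the same limit, conditionally on the data and with probability one.*

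## 5 Example: coordinatewise sign-flipping with the Cholesky factor

The Cholesky factor mixes $P_iu_i$ with $Q_iu_i$. Flipping coordinates separately therefore moves part of $P_iu_i$, which drives the ordering, into the residuals. This changes the limit even in a random intercept model with two observations per cluster.

**Proposition 1.** *Let $n_i=2$, $D=\sigma^2=1$, $S_i=V_i^{-1/2}$, $\tau>0$ and*

$$X_i=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad Z_i=\begin{pmatrix}1\\1\end{pmatrix},\qquad \beta=\begin{pmatrix}0\\ \tau\sqrt{2/3}\end{pmatrix}.$$

*Let $L_i$ be the Cholesky factor, and let $\Pi_i$ be diagonal with independent random signs or independent standard normal entries. Then Theorems 1 and 2(i) apply, and*

$$K(0,0)=\tfrac12\alpha(1-\alpha),\qquad K^*(0,0)=K(0,0)-\tfrac38(1-2\alpha)\,\tau\varphi(\tau),$$

*where $\varphi$ is the standard normal density and $\alpha=\int_{-\tau}^{\tau}\varphi$.*

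The two variances differ unless $\alpha=1/2$. For $\tau=1/4$ they are approximately $0.079$ and $0.057$. In this model, therefore, $\tilde W_N^{O,m}$ and $\tilde W_N^{\hat O,m}$ do not converge to $G_\infty$.

## 6 Discussion and Conclusions

An estimated parameter inside an indicator usually calls for control of the process uniformly over a neighbourhood of that parameter. For the process (2) this step can be omitted. The estimator $\hat\beta$ ties the ordering to the summed errors in only $p$ directions, and those directions can be redrawn. The observed and resampled processes then consist of independent terms and a remainder of bounded length, and they can be treated together.

The proof also shows what a valid null approximation needs: it is enough that the multipliers respect the decomposition into $\operatorname{Im}Z_i$ and its orthogonal complement. For their Cholesky-based simulation with $n_i=5$, BP report sizes $0.127$ at $n=50$ and $0.133$ at $n=75$, against a nominal $0.10$. An excess that does not shrink with $n$ is compatible with Proposition 1, although we have not shown that this is its cause.

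Like the theorems of BP, our results take $D$ and $\sigma^2$ as known and concern the blockwise process (2). We make no claim about estimated variance components or about their process built from the full $N\times N$ transformation.

## Supplementary information

### S1 Three standard facts

First, let $z_1,\dots,z_m$ be independent centred random variables. Expanding the fourth power gives

$$E\Big(\sum_iz_i\Big)^4\le3\Big(\sum_i\sqrt{Ez_i^4}\Big)^2\le3m\sum_iEz_i^4.\tag{S1}$$

By the Borel–Cantelli lemma, random variables with fourth moments $O(n^{-2})$ tend to zero almost surely. Thus $n^{-1}\sum_i(Y_{ni}-EY_{ni})\to0$ almost surely whenever $Y_{n1},\dots,Y_{nn}$ are independent with uniformly bounded fourth moments. We call this the strong law for arrays.

Second, (C1) implies that every $n_i\times n_{i'}$ block of $T$ has norm at most $C/n$, and that $|Tv|^2\le Cn^{-1}|\sum_iX_i^\top V_i^{-1/2}v_i|^2$. Apply (S1) to the $p$ coordinates of this sum. For $\zeta$ with independent centred blocks, we get

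$$E|T\zeta|^4\le\frac Cn\sum_iE|\zeta_i|^4.\tag{S2}$$

Third, let $Y_n$ be random elements of $D[-\infty,\infty]$ with $Y_n(-\infty)=0$, whose finite-dimensional distributions converge on a dense set. Suppose that for every $\delta>0$ there is a finite partition with

$$\limsup_n\Pr\Big(\max_l\sup_{t_{l-1}\le t\le t_l}|Y_n(t)-Y_n(t_{l-1})|>\delta\Big)\le\delta.\tag{S3}$$

Then $Y_n$ converges in distribution to a continuous process. This follows from Theorem 15.5 of Billingsley (1968). Indeed, identify $[-\infty,\infty]$ with $[0,1]$. At scales shorter than every interval of the partition, the modulus of continuity is at most three times the maximum in (S3).

### S2 Proofs of the lemmas

**Proof of Lemma 1.** The matrices $V_i$, $G_i$ and $R_i$ commute with $P_i$. On $\operatorname{Im}Q_i$ they equal $\sigma^2I$, $I$ and $0$, and on $\operatorname{Im}P_i$ they are invertible. For positive definite $\Sigma$, the Moore–Penrose inverses of $R_i\Sigma R_i$ and $P_i\Sigma P_i$ are therefore ordinary inverses on $\operatorname{Im}P_i$, extended by zero. The factors $R_i$ cancel, which leaves

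$$J_i(\Sigma)=G_i\{I-\Sigma(P_i\Sigma P_i)^+\}.$$

In particular, $\tilde J_i=G_i(I-P_i)=Q_i$.

The right-hand side is Lipschitz in $\Sigma$, uniformly in $i$, on bounded sets of symmetric matrices with eigenvalues at least $\sigma^2/2$. Since $\|X_iH^{-1}X_i^\top\|\le C/n$, we obtain $\|\hat J_i-Q_i\|\le C/n$. The remaining assertions follow by substitution in (2)–(4), using $QV^{1/2}=\sigma Q$ and $|\hat\chi(t)|\le C\sqrt n$. ∎

**Proof of Lemma 2.** Let $U$ be the orthogonal projection onto $\operatorname{Im}P+\operatorname{Im}T$, and let $u'$ be an independent copy of $u$. Put

$$\eta=(I-U)u+Uu'.$$

This vector is standard normal and independent of $Uu$, and $Uu$ determines $Pu$ and $Tu$. Also $Q(u-\eta)=(U-P)(u-u')$, where $U-P$ is an orthogonal projection of rank at most $p$. Hence $\frac12|Q(u-\eta)|^2$ is chi-squared with at most $p$ degrees of freedom. ∎

**Proof of Lemma 3.** The function $\omega$ is a seminorm, so we bound $\omega(r)$ and $\omega(\zeta)$ separately. For $t\in[t_{l-1},t_l]$ we have $|\hat a(t)-\hat a(t_{l-1})|^2\le C\varepsilon$. By Cauchy–Schwarz, $\omega(r)^4\le C\varepsilon^2|r|^4$.

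Put $z=\sigma SQ\zeta$, so that $\hat a(t)^\top\zeta=n^{-1/2}\sum_{i,j}z_{ij}\mathbb 1(\hat y_{ij}\le t)$. Fix $l$ and $j$, and list the $z_{ij}$ with $\hat y_{ij}\in(t_{l-1},t_l]$ in increasing order of $\hat y_{ij}$, breaking ties arbitrarily. The list has at most $\varepsilon n$ terms, and they are independent because they come from different clusters.

Let $m_{lj}$ be the largest absolute partial sum of this list. Doob's $L^4$ inequality and (S1) give $Em_{lj}^4\le C\varepsilon n\sum Ez_{ij}^4$, where the sum runs over the list. Since $j$ takes boundedly many values,

$$E\,\omega(\zeta)^4\le\frac C{n^2}\sum_{l,j}Em_{lj}^4\le\frac{C\varepsilon}n\sum_iE|\zeta_i|^4 .\qquad∎$$

### S3 Proof of Theorems 1 and 2

Kolmogorov's strong law gives $\limsup_nn^{-1}\sum_i|u_i|^4\le C$ almost surely. In particular, $|u|^2$ and $E^*|\Gamma\hat u|^2$ are almost surely $O(n)$. By Lemma 1 it is therefore enough to study

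$$Y(t)=\hat g(t)^\top u,\qquad Y^*(t)=\hat g(t)^\top\Gamma\hat u,\qquad\text{where }\hat g(t)=(I-T)\hat a(t).$$

The blocks $g_i(t)$ and $\hat g_i(t)$ have length at most $Cn^{-1/2}$, by the bound on the blocks of $T$. By (5), $a_i(t)$ and $g_i(t)$ are functions of $P_iu_i$ alone.

We take $t,s$ from a countable dense set and the numbers $\varepsilon,h$ below rational, so that one null set serves throughout.

**Step 1: the ordering.** By (S2), $E|Tu|^4\le C$. Since $|Tu|^2=(\hat\beta-\beta)^\top H(\hat\beta-\beta)$, we have $E|\hat\beta-\beta|^4\le Cn^{-2}$. Hence, almost surely,

$$\Delta_n:=\max_i\big(|\hat y_i-\mu_i|+|\hat u_i-u_i|\big)\le C|\hat\beta-\beta|\to0 .$$

The vectors $\hat\chi(t)$ and $\chi(t)$ differ only at coordinates with $|\mu_{ij}-t|\le\Delta_n$. By (C2) and the strong law for arrays, there are almost surely $o(n)$ such coordinates. Also $E|T(a(t)-\bar a(t))|^4\le Cn^{-2}$ by (S2). Thus, almost surely,

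$$|\hat a(t)-a(t)|\to0,\qquad|T(\hat a(t)-\bar a(t))|\to0,\qquad|\hat g(t)-g(t)|\to0.\tag{S4}$$

The last limit holds because $\hat g-g=(\hat a-a)-T(\hat a-\bar a)$.

Now fix $\varepsilon\in(0,1]$. Every point of $[-\infty,\infty]$ has a neighbourhood $A$ with $\limsup_nn^{-1}\sum_{i,j}\Pr(\mu_{ij}\in A)<\varepsilon$. At real points this is (C2), and at $\pm\infty$ it follows from $E\mu_{ij}^2\le C$. By compactness there are a partition and an $h>0$ such that every interval $A_l=[t_{l-1}-h,t_l+h]$ satisfies the same bound.

Almost surely, for all large $n$, we have $\Delta_n\le h$ and each $A_l$ contains at most $\varepsilon n$ of the $\mu_{ij}$. It then follows that

$$\text{each }(t_{l-1},t_l]\text{ contains at most }\varepsilon n\text{ of the }\hat y_{ij}.\tag{S5}$$

**Step 2: tightness.** Take $\eta$ from Lemma 2. Since $\hat a=Q\hat a$,

$$Y(t)=\hat a(t)^\top(\eta+r),\qquad r=Q(u-\eta)-Tu,\qquad E|r|^4\le C.$$

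Apply Lemma 3 conditionally on $(Pu,Tu)$. It shows that the expectation of $\omega(\eta+r)^4$ over the event (S5) is at most $C\varepsilon$. That event has probability tending to one, so Markov's inequality gives (S3) for $Y$.

Given the data, $\zeta=\Gamma\hat u$ has independent centred blocks, and $Y^*(t)=\hat a(t)^\top(\zeta-T\zeta)$. By Lemma 3 and (S2), almost surely for all large $n$,

$$E^*\omega(\zeta-T\zeta)^4\le\frac{C\varepsilon}n\sum_i|\hat u_i|^4\le C\varepsilon .$$

This gives (S3) for the conditional law of $Y^*$.

**Step 3: the covariance.** Suppose that $\Gamma_i$ commutes with $P_i$. This step does not use $E\Gamma_i=0$, so it also applies to $\Gamma_i=I$. Write

$$g_i^\top\Gamma_iu_i=(Q_ig_i)^\top\Gamma_iQ_iu_i+(P_ig_i)^\top\Gamma_iP_iu_i .$$

Here $Q_iu_i$, $P_iu_i$ and $\Gamma_i$ are independent. The vector $Q_ig_i$ is a function of $P_iu_i$, and $P_ig_i=-P_i(T\bar a)_i$ is non-random.

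The two terms are therefore centred and uncorrelated, even when evaluated at different points $t$ and $s$. Since $E\Gamma_i\Gamma_i^\top=I$, their covariance functions are $E[g_i(t)^\top Q_ig_i(s)]$ and $g_i(t)^\top P_ig_i(s)$. Summing over $i$ gives

$$K_N^*(t,s)=E[g(t)^\top g(s)]=E[a(t)^\top a(s)]-\bar a(t)^\top T\bar a(s).$$

By Lemma 1, this differs from $K_N(t,s)$ by $E[(a(t)-\bar a(t))^\top T(a(s)-\bar a(s))]$, which is $O(1/n)$ by (S2). Hence $K_N^*\to K$.

**Step 4: finite-dimensional distributions.** At a fixed $t$,

$$Y-g^\top u=(\hat a-a)^\top\eta+(\hat a-a)^\top Q(u-\eta)-\{T(\hat a-\bar a)\}^\top Tu .$$

Given $(Pu,Tu)$, the first term is $N(0,|\hat a-a|^2)$, so it tends to zero in probability by (S4). So do the other two terms, by (S4) and Cauchy–Schwarz.

The summands of $g^\top u=\sum_ig_i^\top u_i$ are independent, and their fourth moments add up to $O(1/n)$. By Step 3 with $\Gamma_i=I$, they are centred and the covariance function of their sum tends to $K$. Lyapunov's theorem, applied to linear combinations over finitely many $t$, gives the required Gaussian limits for $Y$.

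For $Y^*$, conditional independence of the clusters and Cauchy–Schwarz give, almost surely,

$$\begin{aligned}E^*(Y^*-g^\top\Gamma u)^2&\le C\sum_i|\hat g_i-g_i|^2|u_i|^2+C\sum_i|\hat g_i|^2|\hat u_i-u_i|^2\\&\le C\,|\hat g-g|\Big(\frac1n\sum_i|u_i|^4\Big)^{1/2}+C\Delta_n^2\ \to\ 0 .\end{aligned}$$

Given the data, the summands $g_i^\top\Gamma_iu_i$ are independent and centred. Their fourth moments add up to at most $Cn^{-2}\sum_i|u_i|^4\to0$.

The conditional covariance of their sum is the average over $i$ of the variables $nE^*[(g_i(t)^\top\Gamma_iu_i)(g_i(s)^\top\Gamma_iu_i)]$. The $i$th of these is a function of $u_i$, bounded in absolute value by $C|u_i|^2$. By the strong law for arrays, the average differs from its mean $K_N^*(t,s)$ by $o(1)$ almost surely. If $K_N^*\to K^*$, Lyapunov's theorem now gives conditional Gaussian limits with covariance $K^*$, almost surely.

Steps 2 and 4 give convergence in $D[-\infty,\infty]$ to continuous Gaussian processes. Their covariance functions are $K$ and $K^*$ everywhere, because any two points can be added to the countable dense set. This proves Theorems 1 and 2(i), and Step 3 proves Theorem 2(ii). ∎

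### S4 Proof of Theorem 3

Take $P=0$ and $Q=I$, and replace $\sigma S$ by $SGV^{1/2}$ in the definitions of $a$ and $\hat a$. Then $W_N^F$ and its null approximation are exactly $Y$ and $Y^*$, and every $\Gamma_i$ commutes with $P_i$. For normal errors, Section S3 applies unchanged.

For general errors, that section uses moments of order at most eight. Step 3 needs only $Eu_i=0$ and $Eu_iu_i^\top=I$, because $g$ is now non-random. Only Lemma 2 is lost, and it was not used for $Y^*$. This proves the assertion about the null approximations.

For $Y$ it suffices to show that

$$\sup_t|(\hat a(t)-a(t))^\top u|\to0\quad\text{in probability}.\tag{S6}$$

Indeed, (S6) disposes of the first two terms in Step 4. It also gives $Y=a^\top u-\hat a^\top Tu+o_P(1)$ uniformly in $t$. Lemma 3 applies to $a^\top u$ with the non-random ordering $\mu$, and to $\hat a^\top Tu$ with $r=Tu$.

To prove (S6), and only here, we use the maximal inequality of Pollard (1990, Section 7) for half-spaces. For fixed $x_1,\dots,x_m\in\mathbb R^p$ and independent centred $z_1,\dots,z_m$, it gives

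$$E\sup_{b,t}\Big|\sum_iz_i\mathbb 1(x_i^\top b\le t)\Big|^4\le C_p\,E\Big(\sum_iz_i^2\Big)^2\le C_p\,m\sum_iEz_i^4,$$

where $C_p$ depends only on $p$.

Take the intervals $A_l$ of Step 1, with $h$ so small that no point lies in more than two of them. If $\Delta_n\le h$ and $t\in[t_{l-1},t_l]$, only the observations with $\mu_{ij}\in A_l$ contribute to (S6). These form a non-random set of size at most $\varepsilon n$. For each $j$, their contribution is $n^{-1/2}$ times a difference of two half-space sums.

Summing the inequality over $l$ and $j$ shows that the fourth moment of the supremum in (S6), over the event $\{\Delta_n\le h\}$, is at most $C\varepsilon$. That event has probability tending to one and $\varepsilon$ is arbitrary, so (S6) follows. ∎

### S5 Proof of Proposition 1

The vectors $f_+=(1,1)^\top/\sqrt2$ and $f_-=(1,-1)^\top/\sqrt2$ are eigenvectors of $V_i$ with eigenvalues $3$ and $1$, and $Q_i=f_-f_-^\top$. Write $u_i=vf_++wf_-$, with $v$ and $w$ independent standard normal. Then

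$$\mu_i=\sqrt{2/3}\,(v-\tau,\ v+\tau)^\top .$$

All clusters have the same invertible $X_i$, so $T\bar a=\bar a$ and $g=a-\bar a$. Thus $K_N^*$ and $E[g(t)^\top g(s)]$ do not depend on $n$. By Step 3 the latter is the limit of $K_N$, so (C3) holds. Condition (C1) is clear, and (C2) holds because there is a random intercept.

With $\iota=\mathbb 1(-\tau<v\le\tau)$, we have $g_i(0)=(2n)^{-1/2}(\iota-\alpha)f_-$. Hence $K(0,0)=\frac12\alpha(1-\alpha)$.

The Cholesky factor and the matrix $O_i=V_i^{-1/2}L_i$ satisfy

$$L_i=\begin{pmatrix}\sqrt2&0\\1/\sqrt2&\sqrt{3/2}\end{pmatrix},\qquad O_i^\top f_+=\tfrac12(\sqrt3,\,1)^\top,\qquad O_i^\top f_-=\tfrac12(1,\,-\sqrt3)^\top .$$

For $\Pi_i=\operatorname{diag}(\pi_1,\pi_2)$ it follows that

$$f_-^\top\Gamma_iu_i=\tfrac{\sqrt3}4(\pi_1-\pi_2)\,v+\tfrac14(\pi_1+3\pi_2)\,w .$$

Given $v$, this has second moment $\frac38v^2+\frac58=1+\frac38(v^2-1)$. Finally, $(\iota-\alpha)^2=\alpha^2+(1-2\alpha)\iota$ and $E[\iota(v^2-1)]=-2\tau\varphi(\tau)$. Therefore

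$$K^*(0,0)=\tfrac12E\big[(\iota-\alpha)^2\{1+\tfrac38(v^2-1)\}\big]=K(0,0)-\tfrac38(1-2\alpha)\,\tau\varphi(\tau).\qquad∎$$
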